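\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}_{\mathcal{C}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bs}{\mathbf{s}}
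\newcommand{\bt}{\mathbf{t}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}

\title{Causal Effect Identification with Control Variables:\\
A Counterexample and a Corrected Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the identification of a causal effect from a causal graph whose edges may be switched off by the values of observed roots, called control variables. The main theorem of \citet{mokhtarian} states that an effect is identifiable exactly when it is identifiable in the graph of every context. Its ``only if'' half is false, so the theorem as stated has no proof, simpler or otherwise. We give a counterexample with four binary variables and locate the gap. We then prove a corrected criterion under the same hypotheses: each factor of the effect must be identifiable in some context that shares the mechanisms of that factor. The proof is elementary and self-contained. It uses no continuity argument and no earlier completeness theorem.
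\end{abstract}

\section{INTRODUCTION}

A causal effect that is not determined by a causal graph and an observational distribution may become determined once we know that some edges are inactive in some contexts. Such knowledge is a form of context-specific independence (CSI) \citep{boutilier}. \citet{mokhtarian} studied the case where a context $\bc$ is an assignment to a set of observed roots. According to their Theorem~1, an effect is identifiable if and only if it is identifiable from each of the context graphs $\cG_\bc$ separately.

Contexts, however, share mechanisms. Suppose that one clinic randomizes a treatment, that another assigns it according to an unrecorded health status, and that the clinic influences nothing except the assignment. The graph of the second clinic does not identify the treatment effect. Yet the effect is the same in both clinics, and the first clinic measures it.

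For this reason we cannot offer a simpler proof of the published statement. We prove the following instead.
\begin{itemize}
\item The statement is false (Proposition~\ref{prop:counter}). It becomes true, with a proof of a few lines, if identifying formulas are required to be \emph{uniformly} continuous. Under that requirement only trivial effects are identifiable (Proposition~\ref{prop:uniform}).
\item With the original definitions and hypotheses, identifiability has an exact graphical characterization (Theorem~\ref{thm:main}). This yields a sound and complete algorithm, and a condition under which the published statement does hold (Corollary~\ref{cor:valid}).
\end{itemize}

To prove necessity, we add several small parity terms to one model. One term changes the causal effect. The others leave the effect in a chosen context untouched and, by inclusion--exclusion, cancel the first term exactly in the observational distribution.

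\subsection{Related Work}

Without CSI relations, \citet{tian2002,tian2003} reduced identification to the computation of certain factors $Q[\cdot]$. \citet{shpitser} and \citet{huang} proved this approach complete. The identities (Q1) and (Q2) and Lemma~\ref{lem:tian} below are due to Tian and Pearl, and we include their short proofs. Hedges, and the use of parities along a spanning tree to show non-identifiability, come from Shpitser and Pearl.

\citet{tikka} developed a sound calculus for the labeled graphs of \citet{pensar}. They already observed that one context can act as an intervention: their Figure~6(a) has the formula $P(Y\mid do(X))=P(Y\mid X,W=1)$. Our counterexample is an instance of their observation. What we add is that it contradicts the later theorem.

\citet{chen} gave a sound algorithm for observed, not necessarily root, context variables. It looks for a suitable context separately for each factor, which is the idea behind the sufficiency half of Theorem~\ref{thm:main}. We are not aware of an earlier proof of the necessity half.

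Criteria of the form ``every factor is identifiable from some source'' are known for transportability \citep{lee} and for identification from several experiments under positivity \citep{kivva}. In our setting the graph changes with the source, and unobserved variables may have parents, including control variables.

\citet{evans} used small perturbations supported on connected sets and their parents to study the margins of discrete Bayesian networks. Lemma~\ref{lem:perturb} follows that idea, in a form that is exact and covers all contexts at once.

\section{PRELIMINARIES}

We work in the setting of \citet{mokhtarian}. Let $\cG$ be a DAG with observed vertices $\bN$ and unobserved vertices $\bU$. The \emph{control variables} $\cC\subseteq\bN$ have no parents, and $\bO:=\bN\setminus\cC$. Lower-case letters denote values and $D_X$ is the domain of $X$. All domains are finite. Those of observed variables are fixed and have at least two elements; those of unobserved variables are, as usual, not prescribed. A \emph{context} is a value $\bc\in D_\cC$, and $\bc^X$ is its restriction to the control parents of $X$.

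A \emph{label set} $\cL$ assigns to each context a set $\cL(\bc)$ of edges between non-control vertices. Deleting these edges and the vertices $\cC$ from $\cG$ gives the graph $\cG_\bc$, in which $X$ has parents $Pa^\bc_X$. As in the original theorem, the labels are assumed throughout to be \emph{regular} (the head of a labeled edge has a control parent) and \emph{maximal} ($Pa_X^\bc$ depends on $\bc$ only through $\bc^X$).

A structural equation model (SEM) on $\cG$, with independent noise terms, is \emph{compatible} with $\cL$ if, in each context $\bc$, the equation of $X$ ignores every $Y$ with $(Y,X)\in\cL(\bc)$. As far as observational and interventional distributions are concerned, a compatible SEM is a product distribution $P(\cC)$ together with a freely chosen kernel $P(x\mid\bc^X,pa^\bc_X)$ for each $X\notin\cC$ and each value of $\bc^X$. A \emph{model} is a compatible SEM with $P(\bN)>0$. Fix disjoint sets $\bT,\bS\subseteq\bO$ and write $P_\bt(\bs)=P(\bs\mid do(\bt))$.

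\begin{definition}[Identifiability]\label{def:id}
The effect of $\bT$ on $\bS$ is \emph{identifiable from $(\cG,\cL)$} if, for all $\bt$ and $\bs$, there is a continuous function on the observational distributions of models that maps $P(\bN)$ to $P_\bt(\bs)$ in every model. Identifiability from a DAG alone is the case $\cC=\varnothing$ with no labels.
\end{definition}

\begin{claim}[Theorem 1 of \citealp{mokhtarian}]
The effect of $\bT$ on $\bS$ is identifiable from $(\cG,\cL)$ if and only if it is identifiable from $\cG_\bc$ for every context $\bc$.
\end{claim}

The ``if'' half is correct. Since control variables are roots, conditioning on $\bc$ gives a model on $\cG_\bc$, and
\begin{equation}\label{eq:mix}
P_\bt(\bs)=\sum_{\bc}P(\bc)\,P_\bt(\bs\mid\bc).
\end{equation}

\section{A COUNTEREXAMPLE}

\begin{figure}[t]
\centering
\begin{tikzpicture}[->,>=latex,every node/.style={draw,circle,minimum size=8mm}]
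\node (C) at (-2,0) {$C$};
\node (X) at (0,0) {$X$};
\node (Y) at (2.4,0) {$Y$};
\node[dashed] (U) at (1.2,1.3) {$U$};
\draw (C) -- (X);
\draw (X) -- (Y);
\draw[dashed] (U) -- (X);
\draw[dashed] (U) -- (Y);
\end{tikzpicture}

\medskip
$\cC=\{C\}$, \quad $\cL(0)=\{(U,X)\}$, \quad $\cL(1)=\varnothing$
\caption{The graph and labels of Proposition~\ref{prop:counter}. Only $U$ is unobserved.}
\label{fig:counter}
\end{figure}

Figure~\ref{fig:counter} is obtained from Example~7 of \citet{mokhtarian} by dropping the edge $C\to Y$ and the label on $X\to Y$. The only labeled edge points to a child of the only control variable, so the labels are regular and maximal.

\begin{proposition}\label{prop:counter}
In Figure~\ref{fig:counter}, the effect of $X$ on $Y$ is identifiable from $(\cG,\cL)$ but not from $\cG_1$. Hence the Claim is false.
\end{proposition}

\begin{proof}
Neither $U$ nor $Y$ is a child of $C$, and $X$ ignores $U$ when $C=0$. So in every model
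\[
P(y\mid x,C=0)=\sum_u P(u)P(y\mid x,u)=P_x(y).
\]
The left side is a continuous function of the positive distribution $P(C,X,Y)$.

On $\cG_1$, let $U,X,Y$ take values $\pm1$, let $U$ be uniform, and for $\theta=\pm1$ put
\[
P(x\mid u)=\frac12+\frac{xu}{4},\qquad
P(y\mid x,u)=\frac12+\frac{\theta y}{4}\Big(u-\frac x2\Big).
\]
These kernels are positive. Averaging over $u$ gives $P(x,y)=\frac14$ for both values of $\theta$, whereas $P_x(y)=\frac12-\frac{\theta xy}{8}$.
\end{proof}

The gap in the published proof is its last step. That proof takes two SEMs witnessing non-identifiability from $\cG_{\bc_0}$ and extends them to $\cG$, giving the other contexts total probability $\epsilon$. The two observational distributions are then within $\epsilon$ of each other while the effects stay apart, and this is said to contradict continuity. But both distributions move with $\epsilon$, and their common limit is not positive. Only uniform continuity is contradicted. In our example, $P(y\mid x,C=0)$ reveals $\theta$ however small $P(C=0)$ is.

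Strengthening the definition repairs the Claim, but makes it trivial.

\begin{proposition}\label{prop:uniform}
Replace ``continuous'' by ``uniformly continuous'' in Definition~\ref{def:id}. Then both sides of the Claim are equivalent to the statement that no $\cG_\bc$ has a directed path from $\bT$ to $\bS$.
\end{proposition}

\begin{proof}
It suffices to treat the left side, since the result with no control variables then applies to each $\cG_\bc$. If there is no such path, $P_\bt(\bs)=P(\bs)$ by \eqref{eq:mix}. Otherwise let $X_0\to\dots\to X_m$ be a shortest such path, lying in $\cG_{\bc_0}$. Name two values of each non-control variable $0$ and $1$. In one SEM, let $\cC=\bc_0$ and let every other variable be $0$. In a second, change only the equations of $X_1,\dots,X_m$, to $X_i=\ind{X_{i-1}=1,\ \bc^{X_i}=\bc_0^{X_i}}$. Both SEMs are compatible and have the same observational distribution. When all of $\bT$ is set to $1$, we get $X_m=0$ in the first and $X_m=1$ in the second. Now mix the kernel of every variable with the uniform distribution, with weight $\eta>0$. This gives two models. As $\eta\to0$, their observational distributions approach each other and their effects do not.
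\end{proof}

Under this reading even the effect in the graph $X\to Y$ is not identifiable, and neither are the effects identified in Examples~5 and~7 of \citet{mokhtarian}. We therefore keep Definition~\ref{def:id} and correct the criterion.

\section{SHARED MECHANISMS AND HEDGES}

Let $\bB\subseteq\bO$. Consider the vertices from which $\cG_\bc$ has a directed path to $\bB$ with at least one edge and no observed interior vertex. Let $\bU_\bc(\bB)$ be the unobserved ones and $\bO_\bc(\bB)$ the observed ones. The latter set may meet $\bB$. We write $X$ for $\{X\}$.

\begin{definition}[Shared mechanisms]
We write $\bc\sim_\bB\bc'$ if $\bc^W=(\bc')^W$ for every $W\in\bB\cup\bU_\bc(\bB)$.
\end{definition}

In that case these vertices $W$ have the same parents and the same kernels in both contexts. Following parents backwards shows that $\bU_\bc(X)=\bU_{\bc'}(X)$ and $\bO_\bc(X)=\bO_{\bc'}(X)$ for all $X\in\bB$. Hence $\sim_\bB$ is an equivalence relation, and its classes satisfy $[\bc]_\bB=\bigcap_{X\in\bB}[\bc]_X$.

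\begin{definition}[District, hedge]
Two vertices $X,Y\in\bO$ are \emph{confounded} in context $\bc$ if $\bU_\bc(X)\cap\bU_\bc(Y)\neq\varnothing$. A nonempty subset of $\bO$ is \emph{connected} in $\bc$ if its confounded pairs form a connected graph on it. The \emph{districts} of a set are its maximal connected subsets. A \emph{hedge} in $\bc$ for a connected set $\bF$ is a connected set $\bH\supsetneq\bF$ with $\bH\setminus\bF\subseteq\bO_\bc(\bH)$.
\end{definition}

If $\bH$ is connected in $\bc$, or is a hedge for $\bF$ in $\bc$, then the same is true in every context of $[\bc]_\bH$.

Define the following function of $\bo\in D_\bO$, where the sum is over the values of $\bU_\bc(\bB)$:
\[
Q_\bc[\bB]=\sum_{\bU_\bc(\bB)}\ \prod_{W\in\bB\cup\bU_\bc(\bB)}P(w\mid\bc^W,pa_W^\bc).
\]
Including further unobserved variables in the sum and the product changes nothing, because they sum out in reverse topological order. In particular $Q_\bc[\bB]\geq Q_\bc[\bO]=P(\bo\mid\bc)>0$. The definition also gives three identities.
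\begin{itemize}
\item[(Q1)] If $X\in\bB\setminus\bO_\bc(\bB)$, then $\sum_xQ_\bc[\bB]=Q_\bc[\bB\setminus X]$, since $x$ occurs only in its own kernel.
\item[(Q2)] If $\bB$ and $\bB'$ are disjoint with no confounded pair between them, then $Q_\bc[\bB\cup\bB']=Q_\bc[\bB]\,Q_\bc[\bB']$, since the two sums involve disjoint sets of variables.
\item[(Q3)] If $\bc\sim_\bB\bc'$, then $Q_\bc[\bB]=Q_{\bc'}[\bB]$, since the kernels are the same.
\end{itemize}

Let $\bA_\bc$ be the set of observed ancestors of $\bS$, including $\bS$, in $\cG_\bc$ with $\bT$ deleted. Under $do(\bt)$ and in context $\bc$, the distribution of $\bO\setminus\bT$ is $Q_\bc[\bO\setminus\bT]$. Using (Q1) to remove the vertices outside $\bA_\bc$ in reverse topological order, we get
\begin{equation}\label{eq:anc}
P_\bt(\bs\mid\bc)=\sum_{\bA_\bc\setminus\bS}Q_\bc[\bA_\bc].
\end{equation}

\begin{lemma}[\citealp{tian2002,tian2003}]\label{lem:tian}
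If $\bF$ is connected and has no hedge in $\bc$, then $Q_\bc[\bF]$ is obtained from $P(\bO\mid\bc)$ by a fixed sequence of sums, products and quotients of positive quantities.
\end{lemma}

\begin{proof}
Start with $\bH=\bO$. As long as $\bH\supsetneq\bF$, the set $\bH$ is not a hedge, and we shrink it while keeping a formula for $Q_\bc[\bH]$. If some $X\in\bH\setminus\bF$ lies outside $\bO_\bc(\bH)$, remove it by (Q1). Otherwise $\bH$ is not connected, and we replace it by its district $\bH'$ containing $\bF$. To compute $Q_\bc[\bH']$, list $\bH$ in topological order as $X_1,X_2,\dots$ and put $\bH_i=\{X_1,\dots,X_i\}$. Each $Q_\bc[\bH_i]$ is available by (Q1), and equals $Q_\bc[\bH_i\cap\bH']\,Q_\bc[\bH_i\setminus\bH']$ by (Q2). So $\prod_{i:X_i\in\bH'}Q_\bc[\bH_i]/Q_\bc[\bH_{i-1}]$ telescopes to $Q_\bc[\bH']$.
\end{proof}

The next lemma supplies the models needed for necessity. In it, the variables of $\bO$ take values $\pm1$, and $\chi_\bH:=\prod_{X\in\bH}x$. A function of $(\bc,\bo)$ is \emph{visible to $X$} if it is determined by the class $[\bc]_X$ and the values of $\bO_\bc(X)$. Such a function does not depend on $x$.

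\begin{lemma}\label{lem:perturb}
For $X\in\bO$, let $p_X=\frac12+x\,b_X$, where $b_X$ is visible to $X$ and $|b_X|<\frac12$. For each $j$ in a finite set, let $\bH_j$ be connected in a context $\bc_j$, and let $h_j$ be a real function of the values of $\bO_{\bc_j}(\bH_j)$. Suppose that every two of the sets $\bH_j$ intersect. Then for every sufficiently small $\epsilon\geq0$ there is a model in which, for all $\bc$ and all $\bB\subseteq\bO$,
\begin{equation}\label{eq:perturb}
Q_\bc[\bB]=\prod_{X\in\bB}p_X+\epsilon\sum_{j:\,\bH_j\subseteq\bB}\ind{\bc\sim_{\bH_j}\bc_j}\,\chi_{\bH_j}\,h_j\prod_{X\in\bB\setminus\bH_j}p_X .
\end{equation}
The positive product distribution $P(\cC)$ can be chosen arbitrarily.
\end{lemma}

\begin{proof}
Each $h_j$ is a linear combination of point indicators. After splitting $j$ into several indices, we may assume that $h_j=\lambda_j\ind{\bo=\bo_j\text{ on }\bO_{\bc_j}(\bH_j)}$. Choose numbers $\lambda_{j,X}$, for $X\in\bH_j$, with equal absolute values and product $\epsilon\lambda_j$. Put
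\[
g_{j,X}=\lambda_{j,X}\,\ind{\bc\sim_X\bc_j}\,\ind{\bo=\bo_j\text{ on }\bO_{\bc_j}(X)}.
\]
Then $g_{j,X}$ is visible to $X$, and $\prod_{X\in\bH_j}g_{j,X}=\epsilon\,\ind{\bc\sim_{\bH_j}\bc_j}\,h_j$.

Choose a spanning tree $\tau_j$ of $\bH_j$ whose edges are pairs confounded in $\bc_j$. For each $j$ and each edge $e=\{X,Y\}$ of $\tau_j$, place an independent uniform sign $\xi_{j,e}$ in the noise of one vertex of $\bU_{\bc_j}(X)\cap\bU_{\bc_j}(Y)$. Let every unobserved $W$ pass on all it receives: its value is the tuple of its own signs, $\bc^W$, and the values of $Pa_W^\bc$. These equations are compatible with the labels, and the domains are finite by induction along a topological order.

By unpacking the tuples, a vertex $X\in\bO$ recovers from $(\bc^X,pa_X^\bc)$ the class $[\bc]_X$, the values of $\bO_\bc(X)$, and the signs placed in $\bU_\bc(X)$. These signs include every $\xi_{j,e}$ with $X\in e$ and $g_{j,X}\neq0$. We may therefore give $X$ the kernel
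\begin{equation}\label{eq:kernel}
p_X+x\sum_{j:\,X\in\bH_j}g_{j,X}\prod_{e\in\tau_j:\,X\in e}\xi_{j,e}.
\end{equation}
On parent values that arise from no choice of $\bc$, $\bo$ and signs, let $X$ be uniform. The kernel sums to one over $x=\pm1$ and is positive for small $\epsilon$, so we have a model.

For fixed $\bc$ and $\bo$, the value $Q_\bc[\bB]$ is the average over the signs of the product of \eqref{eq:kernel} over $X\in\bB$. Expand the product. In a given term, let $\bB_j\subseteq\bB\cap\bH_j$ be the set of vertices that contribute their $j$th summand. If an edge $e$ of $\tau_j$ has exactly one end in $\bB_j$, then $\xi_{j,e}$ occurs once and the term averages to zero. So in a surviving term each $\bB_j$ is either empty or all of $\bH_j$. The $\bB_j$ are disjoint while the $\bH_j$ intersect, so at most one $\bB_j$ is nonempty. In such a term every sign that occurs is squared, and these terms add up to \eqref{eq:perturb}.
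\end{proof}

\section{MAIN RESULT}

The corrected criterion allows each district to be identified in its own context.

\begin{theorem}\label{thm:main}
Let $\cL$ be regular and maximal, and let $\bT,\bS\subseteq\bO$ be disjoint. The effect of $\bT$ on $\bS$ is identifiable from $(\cG,\cL)$ if and only if, for every context $\bc$ and every district $\bF$ of $\bA_\bc$ in $\bc$, there is a context $\bc'\sim_\bF\bc$ in which $\bF$ has no hedge. If this condition fails, there are two models with exactly the same $P(\bN)$ and different effects.
\end{theorem}

\begin{proof}
\emph{Sufficiency:}
Write $\bc'(\bc,\bF)$ for the context given by the condition. By \eqref{eq:mix}, \eqref{eq:anc}, (Q2) and (Q3),
\begin{equation}\label{eq:formula}
P_\bt(\bs)=\sum_\bc P(\bc)\sum_{\bA_\bc\setminus\bS}\ \prod_{\bF}Q_{\bc'(\bc,\bF)}[\bF],
\end{equation}
where $\bF$ ranges over the districts of $\bA_\bc$ in $\bc$. By Lemma~\ref{lem:tian}, each factor is a continuous function of $P(\bN)$.

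\medskip
\emph{Necessity:}
Suppose that the condition fails for a context $\bc_0$ and a district $\bF$ of $\bA:=\bA_{\bc_0}$. Then $\bF$ has a hedge $\bH_\bk$ in every context $\bk$ of $K:=[\bc_0]_\bF$. We first take the variables of $\bO$ to be $\pm1$-valued and apply Lemma~\ref{lem:perturb}.

\smallskip
\emph{The unperturbed model.}
Each $W\in\bA\setminus\bS$ lies in $\bO_{\bc_0}(X)$ for some $X\in\bA$. Choose one such $X$ and call it $\sigma(W)$. Put
\[
z_X=\ind{\bc\sim_X\bc_0}\;x\prod_{W:\,\sigma(W)=X}w\quad\text{for }X\in\bA,
\qquad z_X=0\quad\text{for }X\in\bO\setminus\bA .
\]
Then $xz_X$ is visible to $X$, so we may take $p_X=\frac12+\frac14z_X$.

\smallskip
\emph{The perturbations.}
For $J\subseteq K$, including $J=\varnothing$, let
\[
\bH_J=\bF\cup\bigcup_{\bk\in J}\bH_\bk,\qquad
K_J=K\cap\bigcap_{\bk\in J}[\bk]_{\bH_\bk}.
\]
Our indices are the sets $J$ with $K_J\neq\varnothing$. For each of them pick $\bc_J\in K_J$. Then $K=[\bc_J]_\bF$ and $[\bk]_{\bH_\bk}=[\bc_J]_{\bH_\bk}$ for $\bk\in J$, so $K_J=[\bc_J]_{\bH_J}$. In context $\bc_J$, the set $\bF$ is connected and each $\bH_\bk$ with $\bk\in J$ is a hedge for it. Hence $\bH_J$ is connected in $\bc_J$, and $\bH_J\setminus\bF\subseteq\bO_{\bc_J}(\bH_J)$. By this inclusion and the visibility of $xz_X$, the function
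\[
h_J=(-1)^{|J|}\prod_{X\in\bF}(xz_X)\prod_{X\in\bH_J\setminus\bF}(xp_X),
\qquad\text{evaluated at }\bc=\bc_J,
\]
depends only on the values of $\bO_{\bc_J}(\bH_J)$. Evaluating at any other $\bc\in K_J$ gives the same function.

Every $\bH_J$ contains $\bF$, so Lemma~\ref{lem:perturb} applies. Let $\cM_0$ be its model for $\epsilon=0$ and $\cM_1$ its model for a fixed small $\epsilon>0$, with a common $P(\cC)$. Write $\Delta$ for the value in $\cM_1$ minus the value in $\cM_0$. For $\bB\supseteq\bF$, Equation~\eqref{eq:perturb} becomes
\begin{equation}\label{eq:diff}
\Delta Q_\bc[\bB]=\epsilon\,\Bigg(\sum_{J:\,\bH_J\subseteq\bB}(-1)^{|J|}\ind{\bc\in K_J}\Bigg)\prod_{X\in\bF}z_X\prod_{X\in\bB\setminus\bF}p_X .
\end{equation}

\smallskip
\emph{The observational distributions agree.}
For $\bB=\bO$, the sum in parentheses equals
\[
\ind{\bc\in K}\prod_{\bk\in K}\big(1-\ind{\bc\sim_{\bH_\bk}\bk}\big).
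\]
This is zero: if $\bc\in K$, the factor with $\bk=\bc$ vanishes. So $\Delta P(\bo\mid\bc)=0$ for all $\bo$ and $\bc$.

\smallskip
\emph{The effects differ.}
Take $\bB=\bA$ and $\bc=\bc_0$. If $J\neq\varnothing$ and $\bc_0\in K_J$, then $\bH_J$ is connected in $\bc_0$ and strictly contains the district $\bF$ of $\bA$, so $\bH_J\not\subseteq\bA$. Only $J=\varnothing$ contributes, and the sum in parentheses is $1$.

In context $\bc_0$, the map $(x)_{X\in\bA}\mapsto(z_X)_{X\in\bA}$ is a bijection of $\{\pm1\}^\bA$, since it can be inverted in topological order. Moreover $\prod_{X\in\bA}z_X=\chi_\bS$, because each vertex of $\bA\setminus\bS$ occurs twice in the product. By \eqref{eq:anc} and \eqref{eq:diff}, for every $\bt$,
\[
\sum_\bs\chi_\bS\,\Delta P_\bt(\bs\mid\bc_0)
=\epsilon\Big(\sum_{z=\pm1}z^2\Big)^{|\bF|}\Big(\sum_{z=\pm1}z\big(\tfrac12+\tfrac z4\big)\Big)^{|\bA\setminus\bF|}
=\epsilon\,2^{|\bF|-|\bA\setminus\bF|}\neq0 .
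\]
So $\delta:=|\Delta P_\bt(\bs\mid\bc_0)|>0$ for some $\bs$, and $\delta$ does not depend on $P(\cC)$. Choose the positive product distribution $P(\cC)$ so that $\delta P(\bc_0)>1-P(\bc_0)$. Then \eqref{eq:mix} gives $\Delta P_\bt(\bs)\neq0$.

\smallskip
\emph{Larger domains.}
Fix a surjection $D_X\to\{\pm1\}$ for each $X\in\bO$. In both models, let $X$ draw a sign as above and then a uniform element of its preimage, and let the children of $X$ read only the sign. The observational distributions still agree, and the distributions of the signs of $\bS$ under $do(\bt)$ still differ.
\end{proof}

Applied to $\cG_\bc$ with no control variables, Theorem~\ref{thm:main} gives the classical criterion of \citet{shpitser} and \citet{huang}: the effect is identifiable from $\cG_\bc$ exactly when no district of $\bA_\bc$ has a hedge in $\bc$. The Claim therefore amounts to insisting on $\bc'=\bc$. It is correct whenever there is no other choice.

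\begin{corollary}\label{cor:valid}
The Claim holds if $[\bc]_\bF=\{\bc\}$ for every context $\bc$ and every district $\bF$ of $\bA_\bc$ in $\bc$. In particular, it holds if every control variable is a parent of every vertex of $\bO$.
\end{corollary}

Algorithm~1 of \citet{mokhtarian} is sound, but it is not complete, since it rejects Figure~\ref{fig:counter}. Theorem~\ref{thm:main} shows that one additional loop makes it complete.

\begin{algo}\label{algo}
For each context $\bc$ and each district $\bF$ of $\bA_\bc$ in $\bc$, search $[\bc]_\bF$ for a context $\bc'$ in which $\bF$ has no hedge, and express $Q_{\bc'}[\bF]$ by Lemma~\ref{lem:tian}. If some search fails, report that the effect is not identifiable. Otherwise return \eqref{eq:formula}.
\end{algo}

\begin{example}
An effect can be identifiable although it is identifiable from none of the context graphs. For $i=0,1$, take edges $C\to X_i\to Y_i$ and $X_i\gets U_i\to Y_i$, with $U_i$ unobserved and $\cL(i)=\{(U_i,X_i)\}$. Let $\bT=\{X_0,X_1\}$ and $\bS=\{Y_0,Y_1\}$. The districts are $\{Y_0\}$ and $\{Y_1\}$, and both contexts share their mechanisms. The district $\{Y_i\}$ has the hedge $\{X_i,Y_i\}$ in context $1-i$ and no hedge in context $i$. So neither $\cG_0$ nor $\cG_1$ identifies the effect, and yet
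\[
P_{x_0,x_1}(y_0,y_1)=P(y_0\mid x_0,C=0)\,P(y_1\mid x_1,C=1).
\]
\end{example}

\section{COMPLEXITY}

The shrinking procedure in the proof of Lemma~\ref{lem:tian} also decides whether a hedge exists. It can stop only at $\bF$ or at a hedge, and neither of its steps discards a vertex of a hedge contained in the current set. It has at most $|\bO|$ steps, each of which is a polynomial-time graph computation. Algorithm~\ref{algo} runs it at most $|\bO|\,|D_\cC|^2$ times. Identifiability is therefore decidable in time polynomial in the size of $\cG$ and the number of contexts.

\section{CONCLUSION}

Identifiability in every context graph is sufficient for identifiability from $(\cG,\cL)$, but it is not necessary, because a mechanism learned in one context can be used in another. The exact condition is that each district of the effect has no hedge in some context sharing its mechanisms. When this holds, the effect is a rational function of the observational distribution. When it fails, two positive models agree on all observations and disagree on the effect.

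\begin{thebibliography}{99}

\bibitem[Boutilier et~al.(1996)]{boutilier}
C.~Boutilier, N.~Friedman, M.~Goldszmidt, and D.~Koller.
Context-specific independence in Bayesian networks.
In \emph{UAI}, pages 115--123, 1996.

\bibitem[Chen and Darwiche(2026)]{chen}
Y.~Chen and A.~Darwiche.
On the granularity of causal effect identifiability.
In \emph{UAI}, 2026. arXiv:2510.16703.

\bibitem[Evans(2018)]{evans}
R.~J. Evans.
Margins of discrete Bayesian networks.
\emph{Annals of Statistics}, 46(6A), 2018. arXiv:1501.02103.

\bibitem[Huang and Valtorta(2006)]{huang}
Y.~Huang and M.~Valtorta.
Identifiability in causal Bayesian networks: a sound and complete algorithm.
In \emph{AAAI}, pages 1149--1154, 2006.

\bibitem[Kivva et~al.(2022)]{kivva}
Y.~Kivva, E.~Mokhtarian, J.~Etesami, and N.~Kiyavash.
Revisiting the general identifiability problem.
In \emph{UAI}, 2022. arXiv:2206.01081.

\bibitem[Lee et~al.(2020)]{lee}
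S.~Lee, J.~D. Correa, and E.~Bareinboim.
General transportability: synthesizing observations and experiments from heterogeneous domains.
In \emph{AAAI}, 2020.

\bibitem[Mokhtarian et~al.(2022)]{mokhtarian}
E.~Mokhtarian, F.~Jamshidi, J.~Etesami, and N.~Kiyavash.
Causal effect identification with context-specific independence relations of control variables.
In \emph{AISTATS}, PMLR 151, pages 11237--11246, 2022. arXiv:2110.12064.

\bibitem[Pensar et~al.(2015)]{pensar}
J.~Pensar, H.~Nyman, T.~Koski, and J.~Corander.
Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models.
\emph{Data Mining and Knowledge Discovery}, 29(2):503--533, 2015.

\bibitem[Shpitser and Pearl(2006)]{shpitser}
I.~Shpitser and J.~Pearl.
Identification of joint interventional distributions in recursive semi-Markovian causal models.
In \emph{AAAI}, pages 1219--1226, 2006.

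\bibitem[Tian and Pearl(2002)]{tian2002}
J.~Tian and J.~Pearl.
On the testable implications of causal models with hidden variables.
In \emph{UAI}, 2002.

\bibitem[Tian and Pearl(2003)]{tian2003}
J.~Tian and J.~Pearl.
On the identification of causal effects.
Technical Report R-290-L, UCLA, 2003.

\bibitem[Tikka et~al.(2019)]{tikka}
S.~Tikka, A.~Hyttinen, and J.~Karvanen.
Identifying causal effects via context-specific independence relations.
In \emph{NeurIPS}, 2019. arXiv:2009.09768.

\end{thebibliography}
\end{document}
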